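# Manifolds in a high dimensional random landscape: a short proof of the complexity formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Fyodorov–Le Doussal formulas for the annealed complexities of (i) stationary points and (ii) local minima of an elastic manifold. The manifold lives on a periodic lattice of $L^d$ sites, in a smooth isotropic Gaussian medium of dimension $N\to\infty$, and is confined by a parabola of curvature $\mu>0$. The first proof, due to Ben Arous, Bourgade and McKenna, treats fixed $L$ and relies on the theory of the matrix Dyson equation. Here the total complexity follows from a maximum principle, and the complexity of minima from convexity in $\mu$ and the existence of a ground state. No local law, Wegner estimate or bound on extreme eigenvalues is needed. At fixed $d$ and elastic constant, the convergence is uniform in $L$ and in bounded $\mu$.

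---

An elastic object in a random medium has to balance its stiffness against the energy gained from the disorder. When the confinement is weak, this competition produces many equilibria, which are associated with pinning and glassy behavior.

We consider the lattice version [1] of the Mézard–Parisi model [2]. Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. A configuration $\mathbf u:\Omega\to\mathbb R^N$ has energy

$$
\mathcal H[\mathbf u]=\frac12\sum_{x,y}D_{xy}\,\mathbf u(x)\cdot\mathbf u(y)+\sum_xV(\mathbf u(x),x),\qquad D=\mu-t\Delta . \tag{1}
$$

Here $\mu,t>0$, and $\Delta$ is the lattice Laplacian, with eigenvalues $\Delta(k)=2\sum_j(\cos k_j-1)$. The factor $\frac12$ matches the stationarity equation and Hessian used in [1]. The potential is centered Gaussian, with

$$
\overline{V(\mathbf u_1,x_1)V(\mathbf u_2,x_2)}=N\,B\big(|\mathbf u_1-\mathbf u_2|^2/N\big)\,\delta_{x_1x_2}.
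$$

As in [4], we assume that $B$ defines a covariance for every $N$, is four times differentiable at $0$, and has $B'(0)<0<B''(0)$. Then $V$ is almost surely $C^2$. Dividing $\mathcal H$ by a constant, we set $4B''(0)=1$. We write

$$
\int_k=\frac1n\sum_k,\qquad D_k=\mu-t\Delta(k),\qquad I_p(\mu)=\int_kD_k^{-p}.
$$

The Larkin mass $\mu_c\in(0,1]$ is the unique positive solution of $I_2(\mu_c)=1$.

Let $\mathcal N_{\rm tot}$ and $\mathcal N_{\rm st}$ be the numbers of stationary points and of local minima. For a single site, the growth rates of their means were found in [3]. Fyodorov and Le Doussal [1] computed them for manifolds, assuming that the determinant of the Hessian self-averages. Ben Arous, Bourgade and McKenna [4,5] proved the formulas at fixed $L$. Their proof uses the regularity and stability theory of the matrix Dyson equation, estimates on eigenvalues near zero and on outliers, and a dynamical analysis of a variational problem. More recently, Kargin [6] proved a general variational formula for the limiting determinants of block matrices, also starting from the Dyson equation.

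Our aim is to prove the following statement without these tools.

**Theorem.** *Consider the lattice model (1), with $B$ as above. Fix $d\ge0$, $t>0$ and $\mu_1>0$. As $N\to\infty$, uniformly in $L\ge1$ and $0<\mu\le\mu_1$,*

$$
\frac{\ln\overline{\mathcal N_{\rm tot}}}{Nn}=\Sigma(\mu)+o(1),\qquad
\Sigma(\mu)=\frac12\max_{y\ge0}\Big\{\int_k\ln\Big(1+\frac{y^2}{D_k^2}\Big)-y^2\Big\}, \tag{2}
$$

$$
\frac{\ln\overline{\mathcal N_{\rm st}}}{Nn}=\Sigma_{\rm st}(\mu)+o(1),\qquad
\Sigma_{\rm st}(\mu)=\int_\mu^\infty(s-\mu)\big(I_2(s)-1\big)_+\,ds. \tag{3}
$$

*Both complexities vanish for $\mu\ge\mu_c$, and $\Sigma>\Sigma_{\rm st}>0$ for $\mu<\mu_c$. At fixed $L$, as $\kappa=\mu_c-\mu\downarrow0$,*

$$
\Sigma=\frac{I_3(\mu_c)^2}{I_4(\mu_c)}\,\kappa^2+O(\kappa^3),\qquad
\Sigma_{\rm st}=\frac{I_3(\mu_c)}3\,\kappa^3+O(\kappa^4). \tag{4}
$$

The integral forms given in [1] are recovered in (16) and (19), and the variational forms of [4] in the Supplementary Material. Uniformity allows $L$ to grow arbitrarily with $N$. For the annealed complexities, this covers the regime of sublinear bandwidth raised as an open problem in [5, Sec. 1.8].

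Three observations shorten the proof.

1. The Dyson equation is needed only at the maximizer of the action. There a comparison between two sites solves it.
2. A positive combination of two Poisson kernels removes the regularization of the logarithm.
3. The lower bound for minima in the complex phase follows from $\mathcal N_{\rm st}\ge1$ by convexity in $\mu$.

Several other ingredients are borrowed. The Kac–Rice reduction and the splitting of the saddle point equation into real and imaginary parts come from [1]. Combining stationarity with a vector Dyson equation also appears in Huang and Sellke [7]. Lemma 1 is a standard type of resolvent estimate [8]. Concentration of traces [9] is used for determinants in [5], and concavity is used to reduce to uniform fields in [4]. Lemma 4 locates a spectral edge by the classical inverse function method [10].

We begin with the Kac–Rice formula [11]. Let $X:\mathbb R^m\to\mathbb R^m$ be a Gaussian field with $C^1$ paths, such that $X(u)$ has a fixed nondegenerate covariance. Then almost surely $X'$ is invertible at every zero of $X$. Moreover, for an open set $O$ of matrices and a bounded continuous weight $\chi\ge0$,

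$$
\mathbb E\sum_{X(u)=0}\chi(u)\mathbf 1_{X'(u)\in O}
=\int\chi(u)\,\mathbb E\big[|\det X'(u)|\mathbf 1_{X'(u)\in O}\,\big|\,X(u)=0\big]\,p_{X(u)}(0)\,du,
$$

where $p_{X(u)}$ is the density of $X(u)$.

Take $X=\nabla\mathcal H$. It has mean $D\mathbf u$ and covariance $\beta I$, where $\beta=-2B'(0)$. Since the covariance of $V$ is even, $X$ is independent of the Hessian at the same point. At each site,

$$
\overline{\partial_i\partial_jV\,\partial_l\partial_mV}=(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})/N .
$$

The Hessian therefore has the law of

$$
\mathcal K=K+\mu+\xi,\qquad K=W-t\Delta,\qquad W=\bigoplus_xH(x).
$$

The $H(x)$ are GOE matrices with density proportional to $e^{-N\operatorname{Tr}H^2/4}$, the $\xi_x$ are centered Gaussians of variance $1/N$, and all are independent. Throughout, vectors indexed by $\Omega$ are identified with diagonal matrices, and $n\times n$ matrices act on $\mathbb R^\Omega\otimes\mathbb R^N$. Integrating over $\mathbf u$ gives

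$$
\overline{\mathcal N_{\rm tot}}=\frac{Z}{(\det D)^N},\quad Z=\overline{|\det\mathcal K|};\qquad
\overline{\mathcal N_{\rm st}}=\frac{Z_{\rm st}}{(\det D)^N},\quad Z_{\rm st}=\overline{\det\mathcal K\;\theta(\mathcal K)}. \tag{5}
$$

Here $\det D$ is the $n\times n$ determinant, and $\theta$ is the indicator of positive definite matrices.

Let $\langle\cdot\rangle$ denote the average over $W$. If a real function $F(W)$ is $\ell$-Lipschitz in the Hilbert–Schmidt norm, the Gaussian Poincaré and concentration inequalities [12] give

$$
\operatorname{Var}F\le2\ell^2/N,\qquad\langle e^{F-\langle F\rangle}\rangle\le e^{\ell^2/N}. \tag{6}
$$

If $h:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz, then $\operatorname{Tr}h$ is $\Lambda\sqrt{Nn}$-Lipschitz. Hence, for $v\in\mathbb R^\Omega$,

$$
\big\langle e^{\operatorname{Tr}h(K+v)}\big\rangle\le e^{\langle\operatorname{Tr}h(K+v)\rangle+n\Lambda^2}. \tag{7}
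$$

The only other random matrix input is one integration by parts, carried out in the Supplementary Material.

**Lemma 1.** *For $v\in\mathbb R^\Omega$ and $\eta>0$, let $G=(K+v+i\eta)^{-1}$ and $g_x=N^{-1}\langle\operatorname{Tr}G_{xx}\rangle$. Then $\operatorname{Im}g_x\le0$ and*

$$
\Big|g_x-\big[(v-t\Delta+i\eta-g)^{-1}\big]_{xx}\Big|\le\epsilon:=\frac{2\eta^{-4}+\eta^{-3}}N .
$$

We may assume $\mu_1\ge2$. Below, constants $C$ depend only on $d,t,\mu_1$. Each $o(1)$ refers to $N\to\infty$, with auxiliary parameters such as $\eta$ fixed, and is uniform in $L$ and $\mu$.

**Total complexity.** For $\xi\in\mathbb R^\Omega$ and $\eta>0$, define the regularized action and its maximum:

$$
S(\xi,\eta)=\frac{\langle\ln|\det(K+\mu+\xi+i\eta)|\rangle}{Nn}-\frac{|\xi|^2}{2n},\qquad S_*(\eta)=\max_\xi S(\xi,\eta).
$$

We have $S(0,\eta)\ge\ln\eta$. Jensen's inequality gives $S\le\frac12\ln(\eta^2+C+2|\xi|^2/n)-|\xi|^2/2n$. So the maximum is attained, and

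$$
0\le S_*(\eta)-\ln\eta\le C/\eta^2\qquad(\eta\ge2). \tag{8}
$$

Apply Lemma 1 with $v=\mu+\xi$, and put $y_x=-\operatorname{Im}g_x\ge0$. In this notation,

$$
n\,\partial_{\xi_x}S=\operatorname{Re}g_x-\xi_x,\qquad\partial_\eta S=\frac1n\sum_xy_x,\qquad|g_x|\le\frac1\eta. \tag{9}
$$

**Lemma 2.** *For each $\eta>0$,*

$$
2S_*(\eta)-S_*(2\eta)-\eta^2-o(1)\le\frac{\ln Z}{Nn}\le S_*(\eta)+o(1).
$$

*Proof.* We have $|\lambda|\le e^{h(\lambda)}$ for the $\eta^{-1}$-Lipschitz function $h(\lambda)=\ln|\lambda+i\eta|$. By (7),

$$
Z\le e^{n/\eta^2}\Big(\frac N{2\pi}\Big)^{n/2}\int e^{NnS(\xi,\eta)}\,d\xi .
$$

Now $NS\le(N-1)S_*+S$, and (9) gives $nS\le nS_*+\sum_x(|\xi_x|/\eta-\xi_x^2/2)$. Integrating, we find $Z\le e^{NnS_*}\big(2\sqrt N\,e^{3/(2\eta^2)}\big)^n$. This is the upper bound.

For the lower bound, let $P_\eta(s)=\eta/[\pi(s^2+\eta^2)]$ be the Poisson kernel, and set

$$
Q(s)=2P_\eta(s)-P_{2\eta}(s)=\frac{6\eta^3}{\pi(s^2+\eta^2)(s^2+4\eta^2)} .
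$$

This is an even probability density with variance $2\eta^2$. For real $\lambda$, Poisson's formula gives

$$
\int\ln|\lambda+s|\,Q(s)\,ds=2\ln|\lambda+i\eta|-\ln|\lambda+2i\eta|. \tag{10}
$$

Let $a$ maximize $S(\cdot,\eta)$, and let $s\in\mathbb R$. Shift the Gaussian vector $\xi$ by $a+s$ and apply Jensen's inequality:

$$
\ln Z\ge\overline{\ln|\det(\mathcal K+a+s)|}-\frac N2\sum_x(a_x+s)^2 .
$$

Integrate this against $Q$ and use (10) for each eigenvalue. Fubini's theorem applies because the positive part of the logarithm is integrable.

The resulting determinants are regularized. By (9) and $\overline{|\xi_x|}\le N^{-1/2}$, deleting $\xi$ from $\mathcal K$ in them changes the bound by at most $3Nn/(\eta\sqrt N)$. Thus

$$
\frac{\ln Z}{Nn}\ge2S(a,\eta)-S(a,2\eta)-\eta^2-\frac3{\eta\sqrt N}.
$$

Finally, $S(a,\eta)=S_*(\eta)$ and $S(a,2\eta)\le S_*(2\eta)$. ∎

We now compare $S_*$ with the scalar function

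$$
\sigma(\eta)=\max_{y\ge0}\Big\{\frac12\int_k\ln\big(D_k^2+(\eta+y)^2\big)-\frac{y^2}2\Big\},\qquad\eta\ge0 .
$$

It also satisfies (8). Let $T(s)=\int_k(D_k^2+s)^{-1}$. For $\eta>0$, the maximizer is $y=q-\eta$, where $q>\eta$ solves

$$
T(q^2)+\eta/q=1. \tag{11}
$$

The solution is unique because the left side is strictly decreasing in $q$. We have $\sigma'(\eta)=qT(q^2)=q-\eta$. Since $y=qT(q^2)\le1/q\le1/y$, it follows that $0\le\sigma'\le1$.

**Lemma 3.** *For each $\eta>0$, $S_*(\eta)=\sigma(\eta)+o(1)$.*

*Proof.* At a maximizer of $S(\cdot,\eta)$, equation (9) gives $\xi_x=\operatorname{Re}g_x$. The real part of $g$ therefore cancels in Lemma 1, and the matrix to be inverted is $D+iY$, where $Y=\operatorname{diag}(\eta+y_x)$. Moreover,

$$
-\operatorname{Im}(D+iY)^{-1}=(D+iY)^{-1}Y(D-iY)^{-1}=(Y+DY^{-1}D)^{-1}.
$$

Consequently

$$
\big|Y_x-\eta-[(Y+DY^{-1}D)^{-1}]_{xx}\big|\le\epsilon. \tag{12}
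$$

Let $Y_+$ and $Y_-$ be the largest and smallest of the $Y_x$, and put $s=Y_+Y_-$. As quadratic forms,

$$
Y_-+D^2/Y_+\le Y+DY^{-1}D\le Y_++D^2/Y_- .
$$

Inverting gives

$$
Y_-(D^2+s)^{-1}\le(Y+DY^{-1}D)^{-1}\le Y_+(D^2+s)^{-1}.
$$

By translation invariance, every diagonal entry of $(D^2+s)^{-1}$ equals $T(s)$. Evaluating (12) at the two extreme sites yields

$$
\frac{\eta-\epsilon}{Y_-}\le1-T(s)\le\frac{\eta+\epsilon}{Y_+}. \tag{13}
$$

Take $N$ so large that $r=\epsilon/\eta<1$, and compare (13) with (11).

- If $s\ge q^2$, then $1-T(s)\ge\eta/q$. So $Y_+\le(1+r)q\le q/(1-r)$, and $Y_-=s/Y_+\ge(1-r)q$.
- If $s\le q^2$, then $1-T(s)\le\eta/q$. So $Y_-\ge(1-r)q$, and $Y_+=s/Y_-\le q/(1-r)$.

In both cases, since $q\le\eta+1$, we get $y_x=q-\eta+o(1)$ at every site. The error is uniform for $\eta$ in compact subsets of $(0,\infty)$.

By (9), $S_*$ is locally Lipschitz. Wherever it is differentiable, its derivative equals $\partial_\eta S$ at a maximizer, namely $\frac1n\sum_xy_x=\sigma'(\eta)+o(1)$. Integrating from $\eta$ to $R\ge\max(\eta,2)$, and using (8) for both functions, gives

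$$
|S_*(\eta)-\sigma(\eta)|\le C/R^2+o(1).
$$

As $R$ is arbitrary, the lemma follows. ∎

Lemmas 2 and 3, together with $0\le\sigma'\le1$, give

$$
\sigma(0)-2\eta-\eta^2-o(1)\le\frac{\ln Z}{Nn}\le\sigma(0)+\eta+o(1). \tag{14}
$$

Letting $\eta\to0$ and using (5) proves (2). The expression maximized in (2) is concave in $y^2$, with derivative $T(y^2)-1$, and $T(0)=I_2(\mu)$. This gives two cases.

*Simple phase.* For $\mu\ge\mu_c$, the maximum is at $y=0$, and $\Sigma=0$.

*Complex phase.* For $\mu<\mu_c$, the maximum is positive and is attained at the solution $y(\mu)>0$ of

$$
\int_k\frac1{D_k^2+y^2}=1. \tag{15}
$$

Differentiating (2) in $\mu$ and integrating back from $\mu_c$ gives the formula of [1]:

$$
\Sigma(\mu)=\int_\mu^{\mu_c}ds\int_k\frac{y(s)^2}{(s-t\Delta(k))\,[(s-t\Delta(k))^2+y(s)^2]}. \tag{16}
$$

**Complexity of local minima.** Set

$$
\psi(\mu)=\frac{\ln Z_{\rm st}}{Nn}+\frac{\mu^2}2,\qquad\varphi(\mu)=\int_k\ln D_k+\frac{\mu^2}2 .
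$$

By (5), $\ln\overline{\mathcal N_{\rm st}}=Nn(\psi-\varphi)$. Change variables to $v=\mu+\xi$, and let $v_0=\frac1n\sum_xv_x$. Writing $\gamma$ for the law of $\xi$, we obtain

$$
e^{Nn\psi(\mu)}=\int e^{Nn\mu v_0}\,\omega(v)\,\gamma(dv),\qquad\omega(v)=\langle\det(K+v)\,\theta(K+v)\rangle. \tag{17}
$$

This is a Laplace transform in $\mu$, so $\psi$ is convex. On the other hand, $\varphi''=1-I_2$ is negative below $\mu_c$. We will show that there $\psi$ follows the tangent to $\varphi$ at $\mu_c$. The slope of this tangent is

$$
v_e=\varphi'(\mu_c)=\mu_c+I_1(\mu_c)=\min_{m>0}\{m+I_1(m)\}\in(0,2].
$$

*Simple phase.* The suprema of $|V(\cdot,x)|$ over unit cubes are identically distributed and have Gaussian tails. By Borel–Cantelli, $V$ grows at most linearly, so $\mathcal H$ has a global minimum. Thus $1\le\mathcal N_{\rm st}\le\mathcal N_{\rm tot}$, and (2) gives

$$
\varphi(\mu)\le\psi(\mu)\le\varphi(\mu)+o(1)\qquad(\mu_c\le\mu\le\mu_1). \tag{18}
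$$

This is (3) for $\mu\ge\mu_c$.

*Complex phase.* Let $\kappa=\mu_c-\mu\in(0,1)$. We must prove that $\psi(\mu)=\varphi(\mu_c)-\kappa v_e+o(1)$. Indeed, by Taylor's formula, the right side of (3) equals

$$
\varphi(\mu_c)-\kappa v_e-\varphi(\mu)=-\frac{\kappa^2}2+\int_\mu^{\mu_c}\big(I_1(s)-I_1(\mu_c)\big)\,ds, \tag{19}
$$

which is also the formula of [1].

Fix $0<\delta<1$. Convexity, (18) and $\varphi''\le1$ give

$$
\psi(\mu)\ge\psi(\mu_c)-\kappa\,\frac{\psi(\mu_c+\delta)-\psi(\mu_c)}\delta\ge\varphi(\mu_c)-\kappa v_e-\delta-o(1). \tag{20}
$$

This proves the lower bound.

For the upper bound, we show that the region $v_0\le v_\delta:=v_e-\delta$ is negligible in (17). Write $\lambda_-=\max(-\lambda,0)$.

**Lemma 4.** *There is $c=c(\delta,d,t)>0$ such that $\langle\operatorname{Tr}(K+v_\delta)_-\rangle\ge cNn$ for all large $N$, uniformly over those $L$ for which $\mu_c\ge\delta$.*

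*Proof.* Otherwise there is a sequence of pairs $(N,L)$, with $N\to\infty$, along which $\langle\operatorname{Tr}(K+v_\delta)_-\rangle/(Nn)\to0$. The mean spectral measures of $K$ have bounded second moments. Pass to a subsequence along which they converge to a probability measure $\rho$, and along which $\mu_c$ and the spectral measure of $-t\Delta$ also converge.

Keep the notation $I_p,\mu_c,v_e,v_\delta$ for the limits. Since $\mu_c\ge\delta$, we still have $I_2(\mu_c)=1$ and $v_e=\min_{m>0}\{m+I_1(m)\}$.

By assumption, $\rho$ is supported in $[-v_\delta,\infty)$. So the function

$$
m(z)=z-\int\frac{\rho(d\lambda)}{\lambda+z}
$$

is analytic off $(-\infty,v_\delta]$ and real on $(v_\delta,\infty)$, and it tends to $+\infty$ as $z\to+\infty$.

For constant $v$, the numbers $g_x$ in Lemma 1 do not depend on $x$. In the limit, that lemma gives

$$
z=m(z)+I_1(m(z))\qquad(\operatorname{Im}z>0).
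$$

By continuity, this identity holds near every real $z>v_\delta$ at which $m(z)>0$. Differentiating there gives $1=m'(z)\,[1-I_2(m(z))]$.

Hence $m$ never takes the value $\mu_c$ on $(v_\delta,\infty)$, and so $m>\mu_c$ on this whole interval. Then $z=m+I_1(m)\ge v_e$ for every $z>v_\delta$, which is false. ∎

Suppose first that $\mu_c\ge\delta$. Take

$$
h(\lambda)=\lambda-(\sqrt N-1)\lambda_- .
$$

This function is $\sqrt N$-Lipschitz, and $\det M\,\theta(M)\le e^{\operatorname{Tr}h(M)}$ for every symmetric $M$.

Since $\operatorname{Tr}M_-=\max_{0\le P\le I}(-\operatorname{Tr}PM)$, the function $v\mapsto\langle\operatorname{Tr}h(K+v)\rangle$ is concave and increasing. It is also invariant under lattice translations. Averaging $v$ over these translations, we find for $v_0\le v_\delta$ that

$$
\langle\operatorname{Tr}h(K+v)\rangle\le\langle\operatorname{Tr}h(K+v_\delta)\rangle\le Nn\big(C-c(\sqrt N-1)\big).
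$$

We may take $c\le1$. By (7), this region contributes at most $e^{Nn(C-c\sqrt N)}$ to (17). On its complement, $\mu v_0\le\mu_cv_0-\kappa v_\delta$. Therefore

$$
e^{Nn\psi(\mu)}\le e^{Nn(\psi(\mu_c)-\kappa v_\delta)}+e^{Nn(C-c\sqrt N)} .
$$

For large $N$ the first term is the larger, because Jensen's inequality gives $\psi(\mu_c)\ge\varphi(\mu_c)\ge-\frac12\ln I_2(\mu_c)=0$. Using (18), we obtain

$$
\psi(\mu)\le\varphi(\mu_c)-\kappa v_e+2\delta+o(1). \tag{21}
$$

If instead $\mu_c<\delta$, then $\kappa v_e\le2\delta$. Since $Z_{\rm st}$ increases with $\mu$, we have $\psi(\mu)\le\psi(\mu_c)$, and (21) again follows from (18).

Letting $\delta\to0$ in (20) and (21) proves (3). The remaining assertions of the Theorem are calculus, and are checked in the Supplementary Material.

We end with the applied force considered in [1]. Add $-\sqrt Nf\sum_xu_1(x)$ to $\mathcal H$, and count each minimum with weight $\chi=\exp(-\sum_x|\mathbf u(x)|^2/2w^2)$. Call the weighted count $\mathcal N^w_{\rm st}$. Only the Gaussian integral over $\mathbf u$ changes in (5), so

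$$
\frac{\ln\overline{\mathcal N^w_{\rm st}}}{Nn}=\Sigma_{\rm st}(\mu)-\frac12\int_k\ln\Big(1+\frac\beta{w^2D_k^2}\Big)-\frac{f^2}{2(\beta+w^2\mu^2)}+o(1).
$$

The same holds for all stationary points, with $\Sigma$ in place of $\Sigma_{\rm st}$.

Let $d\ge1$. As $N,L\to\infty$, at any relative rate, the sums over $k$ become integrals over the Brillouin zone. As $\mu\downarrow0$, the resulting complexities increase to limits $\Sigma(0)$ and $\Sigma_{\rm st}(0)$. These are finite because $\ln|k|$ is integrable at the origin. Letting $w\to\infty$ last, the growth rate of weighted minima becomes $\Sigma_{\rm st}(0)-f^2/(2\beta)$. It changes sign at

$$
f_c^{\rm st}=\sqrt{4|B'(0)|\,\Sigma_{\rm st}(0)},
$$

the annealed bound on the depinning threshold proposed in [1].

The continuum expressions of [1] are obtained by substituting $\Delta(k)=-k^2$ in (2) and (3). For example, for $0<d<4$ one has $I_2(s)=(s/\mu_c)^{d/2-2}$, which gives $\Sigma_{\rm st}(0)=\mu_c^2(4-d)/(2d)$. As in [4], the theorem itself concerns lattice models and mean counts. We do not construct a continuum field or determine the quenched complexities.

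---

## SUPPLEMENTARY MATERIAL

### 1. Expansion near the transition

Fix $L$, and write $I_p$ for $I_p(\mu_c)$. We have $I_2(\mu)=1+2I_3\kappa+O(\kappa^2)$. The implicit function theorem applied to (15) gives $y^2=2I_3\kappa/I_4+O(\kappa^2)$. Expanding (2) and (3),

$$
\Sigma=\tfrac12\big(I_2(\mu)-1\big)y^2-\tfrac14I_4y^4+O(\kappa^3)=\frac{I_3^2}{I_4}\kappa^2+O(\kappa^3),
$$

$$
\Sigma_{\rm st}=2I_3\int_\mu^{\mu_c}(s-\mu)(\mu_c-s)\,ds+O(\kappa^4)=\frac{I_3}3\kappa^3+O(\kappa^4).
$$

This proves (4).

For any $\mu<\mu_c$, positivity of $\Sigma_{\rm st}$ is clear from (3). Differentiating (2) and (19), and using (15), gives

$$
\Sigma_{\rm st}'-\Sigma'=\int_k\Big[\frac1{D_k+\kappa}-\frac{D_k-\kappa}{D_k^2+y^2}\Big]=\int_k\frac{y^2+\kappa^2}{(D_k+\kappa)(D_k^2+y^2)}>0 .
$$

Both complexities vanish at $\mu_c$, so $\Sigma>\Sigma_{\rm st}$ below it.

### 2. The mean resolvent

We prove Lemma 1. Since $K+v$ is real symmetric, we have $G^T=G$, $\|G\|\le1/\eta$ and $\operatorname{Im}G\le0$. Let $\hat g_x=N^{-1}\operatorname{Tr}G_{xx}$, and let $G^{\rm d}=\bigoplus_xG_{xx}$. Gaussian integration by parts gives

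$$
\sum_l\langle H(x)_{il}\,G_{xl,yj}\rangle=-\frac1N\sum_l\langle G_{xl,xl}G_{xi,yj}+G_{xl,xi}G_{xl,yj}\rangle .
$$

In matrix form, $\langle WG\rangle=-\langle(\hat g+G^{\rm d}/N)G\rangle$. Put $A=v-t\Delta+i\eta-g$. Averaging the identity $(K+v+i\eta)G=I$ yields

$$
A\langle G\rangle=I+R,\qquad R=\langle(\hat g-g)G\rangle+\frac1N\langle G^{\rm d}G\rangle .
$$

Let $\Pi_x$ be the projection on block $x$. The differential of $\hat g_x$ is $-N^{-1}\operatorname{Tr}(G\Pi_xG\,dW)$, and $\|G\Pi_xG\|_{\rm HS}\le\sqrt N/\eta^2$. Applying (6) to the real and imaginary parts gives $\langle|\hat g_x-g_x|^2\rangle\le4/(N^2\eta^4)$.

For unit vectors $a,b$, with $a_x$ the block of $a$ at site $x$, the Cauchy–Schwarz inequality gives

$$
|\langle a^*(\hat g-g)Gb\rangle|\le\frac1\eta\Big(\sum_x|a_x|^2\langle|\hat g_x-g_x|^2\rangle\Big)^{1/2}\le\frac2{N\eta^3}.
$$

Hence $\|R\|\le(2\eta^{-3}+\eta^{-2})/N$. Since $\operatorname{Im}A\ge\eta$, we have $\|A^{-1}\|\le1/\eta$, and therefore $\|\langle G\rangle-A^{-1}\|\le\epsilon$. Taking the normalized trace of the block $(x,x)$ proves the lemma. ∎

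### 3. Variational form of the complexities

This section is not used in the proof of the Theorem. It identifies (2) and (3), at fixed $L$, with the expressions in [4].

Let $\rho$ be the free convolution of the standard semicircle law with the spectral measure of $-t\Delta$. Put $g(z)=\int(\lambda+z)^{-1}\rho(d\lambda)$ and $m=z-g$. We use the following facts from Biane's description of $\rho$ [10]:

- The function $g$ extends continuously to $\operatorname{Im}z\ge0$, where $g=I_1(m)$ and $\int_k|m-t\Delta(k)|^{-2}\le1$.
- The lower edge of $\rho$ is $-v_e$, and $m$ maps $[v_e,\infty)$ increasingly onto $[\mu_c,\infty)$.

Differentiating in $z$ and comparing at infinity shows that

$$
U(z):=\int\ln|\lambda+z|\,\rho(d\lambda)=\int_k\ln|m-t\Delta(k)|+\tfrac12\operatorname{Re}g^2 .
$$

On the real line, $U(z)-(z-\mu)^2/2$ has derivative $\mu-\operatorname{Re}m(z)$. At its maximum, therefore, $m=\mu+iy$, with $yT(y^2)=y$ and $T(y^2)\le1$. This $y$ is the maximizer in (2), and the maximal value is $\sigma(0)$.

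On $[v_e,\infty)$, the maximum is instead attained where $m=\max(\mu,\mu_c)$. Its value is $\int_k\ln D_k$ for $\mu\ge\mu_c$, and $\varphi(\mu_c)-\kappa v_e-\mu^2/2$ for $\mu<\mu_c$. Thus

$$
\Sigma=\sup_{z\in\mathbb R}\Big\{U(z)-\frac{(z-\mu)^2}2\Big\}-\int_k\ln D_k,\qquad
\Sigma_{\rm st}=\sup_{z\ge v_e}\Big\{U(z)-\frac{(z-\mu)^2}2\Big\}-\int_k\ln D_k .
$$

These are the formulas of [4, Theorem 2.2] in the units $4B''(0)=1$.
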